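\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\reg}{\mathsf{R}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\cP}{\mathcal{P}}

\title{Uncomputability of Optimal Regret\\ for Incremental Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the incremental matching problem, $n$ nodes have hidden types drawn independently from a known prior. A learner observes the value of each matched pair and may re-match two pairs per round. For binary types, \citet{yi} proved a regret lower bound of order $n^2$, found the exact leading constant for a greedy strategy, and proposed other sets of types for future work.

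This paper shows how far such results can be taken for finite sets of types. For every value function and prior, the optimal Bayesian regret is $(c+o(1))n^2$ for some constant $c$. With $K$ types, a linear program gives a lower bound on $c$ that is tight within a factor $160K$. The main result is that no effective method closes the remaining gap: $c$ cannot be computed from the value function and the prior. From any Turing machine we construct a value function for which approximating $c$ to a stated precision decides whether the machine halts. This holds even though the types are static, the prior is uniform and the observations are noiseless. The proof is a reduction from the subgroup tests used to refute the Aldous--Lyons conjecture.
\end{abstract}

\noindent A platform that forms teams of two usually sees how well each team performs, but not what each member contributes. It can learn about individuals only by changing the teams, and often it can change only a few at a time. Reward is lost while this search goes on. A basic task for theory is to calculate the smallest achievable loss from the composition of the population and the rule that determines the value of a team.

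\section{Introduction}

Chapter~6 of the thesis of \citet{yi}, which is joint work with Vojnovi\'c, studies this problem when each of $n$ nodes has high type with probability $p$ and low type otherwise. Its Lemma~6.3.1 bounds the regret of every algorithm from below by a constant times the square of the regret of the initial random matching. The chapter then analyses greedy Bayes strategies. For the AND value function it gives an $O(n^2)$ bound, and for the OR value function it gives the exact asymptotics
\[
\frac{2-p}{8p}\min\{p,1-p\}^4\,n^2 .
\]
The thesis names other domains of types as an open direction. The strongest possible extension would be a formula, or at least a procedure, that gives the best achievable constant in front of $n^2$ for any finite set of types.

There are reasons to expect such a procedure. The types are independent and never change. With $K$ types, a node can be classified in $O(K)$ rounds. For fixed $n$ and a fixed horizon, the problem is a finite dynamic program. We show that the constant exists and can be bounded on both sides, but that the procedure does not exist.

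\begin{itemize}
\item The optimal regret divided by $n^2$ converges to a limit $c$, which can be approached from above by computable bounds (Theorem~\ref{thm:limit}).
\item The lower bound of the thesis can be strengthened to a linear programming bound that is within a factor $160K$ of $c$, uniformly over priors and value functions (Theorem~\ref{thm:lp}).
\item No algorithm computes $c$ to a prescribed precision (Theorem~\ref{thm:main}, the main result). Hence every effective method of proving regret lower bounds falls short of the true constant for some value function (Corollary~\ref{cor:main}).
\end{itemize}

\subsection{Related work}

\citet{johari} introduced team formation with hidden binary types and AND or OR values. \citet{eichhorn} treated all symmetric functions of binary types against an adaptive adversary. Both papers allow the whole matching to change in each round, and both use nodes of known type to test other nodes, as our Lemma~\ref{lm:repair} does. \citet{sentenac} studied matchings with noisy rank-one values. The closest work to ours is Chapter~6 of \citet{yi}. We know of no published result on the optimal constant in its model for general finite sets of types.

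In other sequential problems, asymptotically optimal performance often has an explicit description. Examples are the optimization problem of \citet{graves} for long horizons and, under a stability condition, the relaxation studied by \citet{weber} for restless bandits with many arms. Theorem~\ref{thm:lp} is a relaxation in this spirit, and Theorem~\ref{thm:main} shows that no computable refinement of it is exact.

Undecidability is known for partially observable decision processes \citep{madani}, where a hidden state evolves and need not be identifiable. \citet{hanneke} showed that the learnability of an infinite class of bandit problems can be independent of the axioms of set theory. \citet{brukhim} gave combinatorial and computational obstacles for finite classes. In our problem the instance is a finite table of rational numbers, and an optimal matching can be learned in $O(n)$ expected rounds. The difficulty lies in choosing which nodes should meet.

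We use one deep result as a black box: the undecidability of subgroup tests, due to \citet{bclv} and \citet{bcv}, which builds on $\mathrm{MIP}^*=\mathrm{RE}$ \citep{ji}. Two ideas in our construction have precedents. Group relations were encoded by dependences among random variables in \citet{kuhne} and \citet{li}. Visible data select linear equations on other data in the tailored games of \citet{bclv}. Our task is to force an arbitrary adaptive learner, through its regret alone, to build a group action.

\subsection{Organization of this paper}

Section~\ref{sec:problem} defines the model and Section~\ref{sec:results} states the results. Section~\ref{sec:hard} constructs the hard value functions and gives their regret bounds. Proofs are collected in Section~\ref{sec:proofs}, and open questions in Section~\ref{sec:conclusions}.

\section{Problem formulation}\label{sec:problem}

An \emph{instance} $I=(\Theta,\pi,w)$ consists of a set $\Theta$ of $K$ types, a prior $\pi$ on $\Theta$ with positive rational probabilities, and a symmetric value function $w:\Theta^2\to[0,1]\cap\mathbb{Q}$. The set of nodes is $V=\{1,\dots,n\}$, with $n$ even. The types $\theta_v$ are independent with distribution $\pi$, and the pair $\{u,v\}$ has value $w_{u,v}=w(\theta_u,\theta_v)$.

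All matchings are perfect. A \emph{swap} replaces two matched pairs $\{u,u'\}$, $\{v,v'\}$ by $\{u,v\}$, $\{u',v'\}$. In round $t$, an algorithm plays a matching $M_t$ and observes the value of each of its pairs. The next matching equals $M_t$ or differs from it by one swap. The algorithm knows $I$ and $n$, may randomize, and has no computational restrictions. By symmetry we take $M_1=\{\{1,2\},\{3,4\},\dots\}$.

Let $\mu(M)$ be the total value of $M$ and let $M^*$ maximize it. The instantaneous regret of $M$ is $D(M)=\mu(M^*)-\mu(M)$. The optimal Bayesian regrets for a finite and an infinite horizon are
\[
\reg(n,T)=\inf\sum_{t=1}^{T}\E[D(M_t)],\qquad
\reg(n)=\inf\sum_{t=1}^{\infty}\E[D(M_t)],
\]
where the infima are over algorithms. Asymptotic notation refers to $n\to\infty$ with $I$ fixed. For random quantities, $o(n)$ is meant in probability.

\section{Regret bounds and uncomputability}\label{sec:results}

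\subsection{The optimal regret constant}

\begin{theorem}\label{thm:limit}
For every instance, the limit
\[
c(I)=\lim_{n\to\infty}\reg(n)/n^2
\]
exists and is finite. There is an algorithm that, given $I$, lists rational numbers whose infimum is $c(I)$.
\end{theorem}

The proof, in Section~\ref{sec:proof-limit}, divides a large population into blocks and runs an optimal finite-horizon algorithm in each block.

\subsection{A linear programming lower bound}

Write $\langle w,\nu\rangle=\sum_{\theta,\theta'}w(\theta,\theta')\nu(\theta,\theta')$. For a nonnegative vector $h$ indexed by $\Theta$, let $\opt(h)$ be the maximum of $\frac12\langle w,\nu\rangle$ over symmetric nonnegative matrices $\nu$ with row sums at most $h$. This is the value of an optimal fractional matching for type counts $h$.

Suppose that the learner breaks up a fraction $\xi(r)\in[0,1]$ of the initial pairs of each value $r$. These pairs are described by the matrix
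\[
\nu_\xi(\theta,\theta')=\pi(\theta)\pi(\theta')\,\xi(w(\theta,\theta')).
\]
Let $h_\xi$ be its vector of row sums and $|\nu_\xi|$ the sum of its entries. Define
\begin{gather*}
\gamma(\xi)=\opt(h_\xi)-\tfrac12\langle w,\nu_\xi\rangle,\qquad
\Gamma(s)=\max_{|\nu_\xi|\le s}\gamma(\xi),\\
\Lambda(I)=\int_0^1(\Gamma(1)-\Gamma(s))\,ds .
\end{gather*}
Thus $\Gamma(s)$ is the largest gain per node from re-matching a fraction $s$ of the initial pairs. It is the value of a parametric linear program, so $\Lambda(I)$ is computable.

\begin{theorem}\label{thm:lp}
For every instance with $K$ types,
\[
\tfrac14\Lambda(I)\le c(I)\le 40K\Lambda(I).
\]
\end{theorem}

The proof is in Section~\ref{sec:proof-lp}. The initial matching has expected regret $n\Gamma(1)+o(n)$, and $\Gamma(s)\le s/2$ implies $\Lambda(I)\ge\Gamma(1)^2$. The theorem therefore contains the asymptotic form of Lemma~6.3.1 of \citet{yi}. It also accounts for the cost of finding the pairs that are worth re-matching.

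\subsection{Uncomputability of the constant}

Our main result shows that the bounds in Theorem~\ref{thm:lp} cannot be replaced by computable bounds that coincide.

\begin{theorem}\label{thm:main}
There is an algorithm that, given a Turing machine, outputs an instance $I$ with uniform prior and rational numbers $c_0,\delta>0$ such that
\begin{enumerate}
\item if the machine halts, then $c(I)\le(1+\delta)c_0$;
\item if the machine does not halt, then $c(I)\ge(1+2\delta)c_0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
The following statements hold.
\begin{enumerate}
\item No algorithm, given $I$ and a rational $\alpha>0$, computes $c(I)$ within error $\alpha$. Deciding whether $c(I)<r$, given $I$ and a rational $r$, is equivalent to the halting problem.
\item Suppose that an algorithm, given any $I$, lists rational lower bounds on $c(I)$. Then for some $I$ their supremum is strictly smaller than $c(I)$.
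\item There is no computable function $n_0(I,\alpha)$ such that $\reg(n)\le(c(I)+\alpha)n^2$ for all even $n\ge n_0(I,\alpha)$.
\end{enumerate}
\end{corollary}

Both are proved in Section~\ref{sec:proof-main}. The second statement covers hierarchies of linear or semidefinite relaxations, and also the search through all proofs in a sound, effectively axiomatized theory. The third says that no computable population size is always large enough to realize the benefit of a large population.

\section{A hard family of value functions}\label{sec:hard}

\subsection{Subgroup tests}

A \emph{test} consists of generators $\sigma_1,\dots,\sigma_k$ of a free group, a finite set $W$ of elements of this group, and a family $\cP$ of subsets of $W$. Let the group act on the right on a finite nonempty set $\Omega$. For $\omega\in\Omega$, put
\[
\Fix(\omega)=\{g\in W:\omega\cdot g=\omega\}.
\]
The point $\omega$ is \emph{satisfied} if $\Fix(\omega)\in\cP$.

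\begin{theorem}[\citealp{bclv,bcv}]\label{thm:tests}
There is an algorithm that, given a Turing machine, outputs a test and a rational $\lambda>0$ with the following properties. If the machine halts, some finite action has all its points satisfied. Otherwise, in every finite action at least a fraction $\lambda$ of the points are unsatisfied.
\end{theorem}

In the cited papers, a test is a distribution over finitely many challenges, each a predicate on the intersection of a point's stabilizer with a finite set. The value of an action is the probability that a uniform point passes a random challenge. Theorem~1.1 of \citet{bcv} and Theorem~7.3 of \citet{bclv} together produce a test that has a finite action of value $1$ if the machine halts. Otherwise all finite actions have value at most $1-\lambda$, with $\lambda$ computable from the machine. To obtain the form above, let $W$ be the union of the finite sets, and let $\cP$ consist of the subsets that pass every challenge of positive probability.

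We may assume that $k\ge1$ and that $1/\lambda$ is an integer. By adding elements that $\cP$ ignores, we may also assume that $|W|\ge3$.

\subsection{Types and values}\label{sec:instance}

\paragraph{Routes.}
Let $d=2k+1$. A \emph{label} is a vector $\ell=(\ell_0,\dots,\ell_d)\in\{0,1\}^{d+1}$. An object with the all-zero label is a \emph{root}. The \emph{route} of $\sigma_i$ is the sequence $(1,2i+1,1,2i+1)$, and the route of $\sigma_i^{-1}$ is its reverse. Write each $g\in W$ as a nonempty word and concatenate the routes of its letters. This gives the route $(j_{g,1},\dots,j_{g,L_g})$ of $g$. Let $L=\max_g L_g\ge4$.

Suppose that a finite labelled set has involutions $\tau_1,\dots,\tau_d$, where $\tau_j$ changes exactly bit $j$ of the label. Applying them in the order given by a route leads from a root to a root. This defines an action of the free group on the roots, in which $u\cdot g$ is the end of the route of $g$ from $u$.

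\paragraph{Parameters.}
Set
\begin{equation}\label{eq:parameters}
\varepsilon=\frac{1}{4(d+3)^{L+2}},\quad
\beta=\frac{\lambda}{2^{d+2}(|W|+1)},\quad
\delta=\frac{\varepsilon\beta}{3},\quad
Q=\frac{d+3}{\varepsilon\beta}.
\end{equation}
Both $Q$ and $1/\delta$ are integers. Let $G$ be the group of subsets of $W$, with symmetric difference written as addition. Sums of bits are taken modulo $2$.

\paragraph{Types.}
There is one \emph{blank} type. Every other type is \emph{active} and consists of
\begin{itemize}
\item a label $\ell$ and a \emph{tag} $a\in G$;
\item a \emph{key} $\kappa\in\{1,\dots,Q\}^{2d}$;
\item bits $y$, $x_g$ and $z_{g,i,b}$, for $g\in W$, $1\le i\le L_g$ and $b\in G$.
\end{itemize}
We write $a(u)$, $y(u)$ and so on for the fields of node $u$, and abbreviate
\[
z_{g,0,b}(u)=x_g(u)\,\ind\{b=a(u)\}.
\]
The \emph{public part} of a type says whether it is blank. For an active type it also contains the label, the tag and, unless the type is a root, the bit $y$.

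Let $K$ be the number of types, and put
\begin{equation}\label{eq:eta}
\eta=\frac{\delta}{100K},\qquad c_0=\frac{(d+3)\eta^2}{16}.
\end{equation}
The prior gives probability $1-\eta$ to the blank type and is uniform over the active types.

\paragraph{Values.}
A pair is \emph{mixed} if it has one active and one blank node. A pair of active nodes has \emph{direction} $j$ if their labels differ exactly in bit $j$. The \emph{payoff} of a pair $\{u,v\}$ of direction $0$ with equal keys is
\[
1-\varepsilon\,\ind\{y(u)\ne y(v)\}.
\]
All other pairs have payoff $0$. The \emph{signal} of a pair consists of its payoff, the public parts of its two types, and the following data.
\begin{enumerate}
\item If the pair has direction $j\ge1$, the signal contains coordinates $2j-1$ and $2j$ of both keys. For both orderings $(u,v)$ of the pair, it also contains the \emph{transport sums}
\begin{equation}\label{eq:transport}
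z_{g,i-1,b}(u)+z_{g,i,b}(v)\qquad\text{for all }g,i,b\text{ with }j_{g,i}=j.
\end{equation}
\item If $\{u,v\}$ has direction $1$ and $u$ is a root, call $P=a(u)+a(v)$ the \emph{claim} of $u$. When $P\in\cP$, the signal contains the \emph{check sum}
\begin{equation}\label{eq:check}
y(u)+\sum_{g\in W}z_{g,L_g,a(u)}(u)+\sum_{g\in P}x_g(u).
\end{equation}
\end{enumerate}
These data are indexed by the labels of the nodes, so the signal depends only on the unordered pair of types. In particular, the signal of a mixed pair does not say which node is active.

Assign distinct rational numbers in $[0,1]$ to distinct signals, each within $\eta$ of the payoff, with $0$ for two blanks. This defines $w$. Observing a value is equivalent to observing a signal.

\subsection{An algorithm and its regret upper bound}\label{sec:algorithm}

Suppose that an action on $\Omega$ has all its points satisfied. The graph that joins $\omega$ to $\omega\cdot g\ne\omega$, for $g\in W$, has maximum degree at most $2|W|<|G|$. It therefore has a proper colouring $\chi:\Omega\to G$.

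Let $\mathbf e_j$ be the $j$-th unit label. A \emph{batch} is a set of active nodes from mixed initial pairs, indexed by $(b,\omega,\ell)\in G\times\Omega\times\{0,1\}^{d+1}$. Node $(b,\omega,\ell)$ must have label $\ell$. Its tag must be $b+\chi(\omega)+\Fix(\omega)$ if $\ell=\mathbf e_1$, and $b+\chi(\omega)$ otherwise. On a batch define $\tau_j(b,\omega,\ell)=(b,\omega',\ell+\mathbf e_j)$, where
\begin{equation}\label{eq:tau}
\omega'=\begin{cases}
\omega\cdot\sigma_i&\text{if }j=2i+1\ge3,\ \ell_1=1,\ \ell_j=0,\\
\omega\cdot\sigma_i^{-1}&\text{if }j=2i+1\ge3,\ \ell_1=1,\ \ell_j=1,\\
\omega&\text{otherwise.}
\end{cases}
\end{equation}
The \emph{profile} of a pair of direction $d$ lists, for both nodes, the key, the bit $y$ and the label bits $\ell_1,\dots,\ell_d$. Its \emph{side} is the common bit $\ell_0$.

\begin{algorithm}[ht]
\caption{Batch-Match}\label{alg:batch}
Using only labels and tags, form as many disjoint batches as possible\;
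\For{each batch}{
For each $\{u,\tau_1u\}$, swap the two initial pairs that contain these nodes. If two mixed pairs result, swap to the third matching of the four nodes\;
\For{$j=2,\dots,d$}{
On each orbit of $\langle\tau_{j-1},\tau_j\rangle$, swap the two pairs of direction $j-1$ into the two pairs of direction $j$\;
}
Compute the profiles of the pairs in the batch\;
While two processed pairs of direction $d$, from any batches, have equal profiles and opposite sides, swap them into two pairs of payoff $1$\;
}
\end{algorithm}

\begin{proposition}\label{pro:upper}
If some finite action has all its points satisfied, then $c(I)\le(1+\delta)c_0$.
\end{proposition}

The proof is in Section~\ref{sec:proof-upper}. In Algorithm~\ref{alg:batch} every claim is true, and then the transport sums cancel everything in a check sum except $y(u)$. The algorithm thus obtains the full payoff with $(d+3)/4$ swaps per active node on average.

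\subsection{A regret lower bound}

\begin{proposition}\label{pro:lower}
If every finite action leaves at least a fraction $\lambda$ of its points unsatisfied, then $c(I)\ge(1+2\delta)c_0$.
\end{proposition}

\paragraph{Proof sketch.}
Keys are too hard to guess, so almost every node that earns a payoff has first met a partner in each direction. A learner that wastes few swaps gives most such nodes exactly one partner per direction. These partners define a finite action, which must have many unsatisfied roots. Near each of them, the bit $y$ of some root is undetermined when that root receives its final partner. The learner therefore loses either payoff or time. Section~\ref{sec:proof-lower} gives the full proof.

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lm:fluid}
A set of nodes of even size with type counts $h$ has maximum matching value between $\opt(h)-K^2$ and $\opt(h)$. For $m$ nodes with independent types,
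\[
m(\opt(\pi)-\rho_m)\le\E[\mu(M^*)]\le m\opt(\pi),\qquad \rho_m=\sqrt{K/m}+K^2/m.
\]
\end{lemma}

\begin{proof}
Counting the ordered pairs of a matching by type gives a feasible $\nu$. Conversely, given $\nu$, form $\lfloor\nu(\theta,\theta')\rfloor$ pairs for each set of two distinct types and $\lfloor\nu(\theta,\theta)/2\rfloor$ pairs for each single type. Match the other nodes arbitrarily. This loses at most $K^2$.

The function $\opt$ is concave and positively homogeneous. It is $1$-Lipschitz in the $\ell_1$ norm, because removing mass $r$ from a row and its column lowers $\frac12\langle w,\nu\rangle$ by at most $r$. The second claim follows from Jensen's inequality and $\E\|h-m\pi\|_1\le\sqrt{Km}$.
\end{proof}

Let $\mathcal E$ be the event that every type occurs at least twice among the first $\lfloor n^{1/3}\rfloor$ nodes.

\begin{lemma}[repair]\label{lm:repair}
Let $U$ be a union of pairs of the current matching $M$. The learner can replace these pairs by a maximum value matching of $U$, ending with the other pairs unchanged, while the reward stays at least $\mu(M)-2$. This takes at most $n^2$ rounds, and at most $5K|U|+n^{2/3}$ rounds on $\mathcal E$.
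\end{lemma}

\begin{proof}
Merge types with equal rows of $w$, so that all rows are distinct. Any pair can be \emph{probed} by one swap and its reverse, which temporarily lowers the reward by at most $2$.

Probe all pairs among the first $\lfloor n^{1/3}\rfloor$ nodes. Look among them for $2K$ distinct reference nodes $r_\theta,r'_\theta$, $\theta\in\Theta$, such that $w_{r_\theta,r'_{\theta'}}=w(\theta,\theta')$ for all $\theta,\theta'$. They exist on $\mathcal E$. Since the rows are distinct, each type occurs once among the $r_\theta$ and once among the $r'_\theta$.

Probe every node of $U$ against the reference nodes, in at most $4K|U|$ rounds. A non-reference node $u\in U$ has the same values against the nodes $r'_{\theta'}$ as exactly one $r_\theta$, and it has the type of that node. Hence $w_{u,v}=w_{r_\theta,v}$ for every other non-reference $v\in U$, and all values within $U$ are known. If there are no reference nodes, probe all remaining pairs instead. In either case, probing takes at most $n(n-1)$ rounds.

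Let $M'$ be an optimal matching of $U$. On $U$, its symmetric difference with $M$ consists of alternating cycles $e_1,f_1,\dots,e_q,f_q$, with $e_i\in M$ and $f_i\in M'$. Optimality gives $\sum_i(w_{f_i}-w_{e_i})\ge0$ on each cycle. As in the classical cycle lemma, start the cycle just after a minimum of the partial sums, so that all partial sums are nonnegative. Now form $f_1,\dots,f_{q-1}$ in turn. After $j$ swaps, $e_1,\dots,e_{j+1}$ have been replaced by $f_1,\dots,f_j$ and one more pair, so the reward has fallen by at most $1$. The last swap also forms $f_q$ and leaves a nonnegative gain. All cycles together take at most $|U|/2$ swaps.
\end{proof}

The complement of $\mathcal E$ has probability $\exp(-\Omega(n^{1/3}))$, and $D(M)\le n/2$. On that complement, a bounded number of repairs therefore contributes $o(1)$ to the expected regret. Each algorithm below reaches an optimal matching in $O(n)$ rounds on $\mathcal E$, so any other event of probability $o(1)$ contributes $o(n^2)$.

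\subsection{Proof of Theorem~\ref{thm:limit}}\label{sec:proof-limit}

Fix an even $m$ and let $T=\lceil m^{5/4}\rceil$. Backward induction computes the rational number $\reg(m,T)$ and an algorithm that attains it. In some round $t^*\le T$, that algorithm has expected instantaneous regret at most $\reg(m,T)/T$.

Form $q=\lfloor n/m\rfloor$ blocks of $m$ consecutive nodes. Run a copy of the algorithm in each block, advancing the blocks cyclically by one round each, until all have reached round $t^*$. This takes at most $qT$ rounds, and a block stays in each of its rounds for at most $q$ of them. By Lemma~\ref{lm:fluid}, $\E[\mu(M^*)]$ exceeds the sum of the expected block optima by at most $n\rho_m+m$. The regret of this stage is thus at most
\[
q^2\reg(m,T)+qT(n\rho_m+m).
\]
Then repair $U=V$, which adds at most
\[
(5Kn+n^{2/3})\bigl(q\,\reg(m,T)/T+n\rho_m+m+2\bigr)+o(1).
\]
It follows that
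\begin{equation}\label{eq:block}
\limsup_{n\to\infty}\frac{\reg(n)}{n^2}\le \bar c_m:=
\Bigl(1+\frac{5Km}{T}\Bigr)\frac{\reg(m,T)}{m^2}+\Bigl(\frac Tm+5K\Bigr)\rho_m .
\end{equation}
We have $\reg(m,T)\le\reg(m)$, and both $m/T$ and $T\rho_m/m$ tend to $0$. Hence
\[
\limsup_n\reg(n)/n^2\le\inf_m\bar c_m\le\liminf_m\reg(m)/m^2 .
\]
So the limit exists and equals $\inf_m\bar c_m$. Listing all rationals that exceed some $\bar c_m$ proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:lp}}\label{sec:proof-lp}

If $\xi\le\xi'$, adding $\nu_{\xi'}-\nu_\xi$ to an optimal matrix for $h_\xi$ shows that $\gamma(\xi)\le\gamma(\xi')$. In particular, $\xi\equiv1$ attains $\Gamma(1)$. Write $\Delta(s)=\Gamma(1)-\Gamma(s)$.

\paragraph{Lower bound.}
An initial pair is \emph{opened} when a swap first removes it. Until then, the run depends on its types only through its value. Given that value, its types are therefore independent of whether it is opened by round $t+1$. So the expected number of opened pairs with ordered types $(\theta,\theta')$ is $\frac n2\nu_\xi(\theta,\theta')$ for some $\xi$. At most $2t$ pairs are opened, which gives $|\nu_\xi|\le4t/n$.

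The nodes of the opened pairs are matched among themselves and have expected type counts $nh_\xi$. By Lemma~\ref{lm:fluid} and the concavity of $\opt$,
\[
\E[\mu(M_{t+1})-\mu(M_1)]\le n\gamma(\xi)\le n\Gamma(4t/n).
\]
Thus $\E[D(M_{t+1})]\ge n\Delta(4t/n)-n\rho_n$. Summing over $0\le t\le n/4$ gives $c(I)\ge\Lambda(I)/4$.

\paragraph{Upper bound.}
Fix $J$ and put $s_j=2^{j-J}$. For $0\le j\le J$, choose $\xi_j$ attaining $\Gamma(s_j)$, with $\xi_J\equiv1$. Let $\bar\xi_j=\max_{i\le j}\xi_i$, so that $|\nu_{\bar\xi_j}|\le2s_j$. Let $U_j$ contain, for each value $r$, the nodes of the first fraction $\bar\xi_j(r)$ of the initial pairs with that value, rounded down. These sets are nested and $U_J=V$. Repair them in turn.

By the law of large numbers and Lemma~\ref{lm:fluid}, $|U_j|\le2s_jn+o(n)$, and the instantaneous regret after repairing $U_j$ is at most $n\Delta(s_j)+o(n)$. Since $s_j=4(s_{j-1}-s_{j-2})$ and $\Delta$ is nonincreasing,
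\[
c(I)\le10K\Bigl(s_0\Delta(0)+\sum_{j=1}^Js_j\Delta(s_{j-1})\Bigr)\le10K2^{-J}+40K\Lambda(I).
\]
Let $J\to\infty$. \qed

\subsection{Proof of Proposition~\ref{pro:upper}}\label{sec:proof-upper}

\paragraph{The swaps are feasible.}
Two mixed pairs can be re-matched in two ways, and exactly one of them joins the active nodes. The signals show whether this has happened. When it has, the learner knows which nodes are active, and it knows their labels from their initial pairs. Forming $\{u,\tau_1u\}$ thus takes one or two swaps with equal probability, independently for different pairs.

By \eqref{eq:tau}, each $\tau_j$ is an involution, and for even $j$ it commutes with all the others. Hence $\tau_{j-1}$ and $\tau_j$ commute, and their orbits have four elements. One swap per orbit takes the matching $\tau_{j-1}$ to the matching $\tau_j$.

\paragraph{The profiles are known.}
The directions $1,\dots,d$ reveal every key in the batch. It remains to find $y(u)$ for a root $u=(b,\omega,0)$. Its claim is $P=\Fix(\omega)\in\cP$, so its check sum is observed.

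By \eqref{eq:tau}, the route of $\sigma_i$ leads from $(b,\omega,0)$ to $(b,\omega\cdot\sigma_i,0)$. The route of $g\in W$ therefore leads from $v=(b,\omega\cdot g^{-1},0)$ to $u$. Adding the transport sums along it, with last index $a(u)$, gives
\[
x_g(v)\,\ind\{a(v)=a(u)\}+z_{g,L_g,a(u)}(u).
\]
If $g\in P$, then $v=u$. Otherwise $a(v)\ne a(u)$, because $\chi$ is proper. The first term is therefore $x_g(u)\ind\{g\in P\}$. Adding these expressions to \eqref{eq:check}, for all $g\in W$, leaves $y(u)$.

\paragraph{The regret.}
There are $N=\eta n+o(n)$ active nodes. A batch uses each combination of label and tag exactly $|\Omega|$ times, so the batches cover $\eta(1-\eta)n-o(n)$ nodes.

Keys and the bits $y$ are uniform and independent of how the batches are formed. For each profile, the difference between the numbers of pairs produced on the two sides is thus a sum, over batches, of independent bounded variables with mean zero. By Kolmogorov's maximal inequality, it is $o(n)$ uniformly over time. The same holds for the deviation from its mean of the number of swaps used for direction $1$.

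Consequently, when $m$ nodes have been processed, the total payoff is at least $m/2-o(n)$ and the number of swaps is at most
\[
\Bigl(\frac34+\frac{d-1}{4}+\frac14\Bigr)m+o(n)=\frac{d+3}{4}m+o(n).
\]
Run Algorithm~\ref{alg:batch} for $T_0=\lceil(d+3)\eta n/4\rceil$ steps, interrupting it or waiting as needed. Uniformly for $t\le T_0$, the payoff of $M_{t+1}$ is at least $2t/(d+3)-\eta^2n/2-o(n)$. Every matching has payoff at most $N/2$, and its value is within $\eta N$ of its payoff. Hence
\[
D(M_{t+1})\le\frac{\eta n}{2}-\frac{2t}{d+3}+3\eta^2n+o(n),
\]
and these rounds contribute at most $(1+12\eta)c_0n^2+o(n^2)$.

Now repair a union $U$ of $\min\{N,n/2\}$ current pairs that contains all active nodes. Either $U=V$ or $U$ contains $N$ blanks. Blanks are interchangeable, so the resulting matching is optimal on $V$. The repair takes at most $10K\eta n+o(n)$ rounds, each with regret at most $3\eta^2n+o(n)$. Since $d\ge3$, we have $30K\eta^3\le80K\eta c_0$. By \eqref{eq:eta},
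\[
c(I)\le(1+12\eta+80K\eta)c_0\le(1+\delta)c_0 .
\]
This proves the proposition. \qed

\subsection{Proof of Proposition~\ref{pro:lower}}\label{sec:proof-lower}

Fix any algorithm and any $t\ge0$. We bound the expected payoff of $M_{t+1}$. A pair created by a swap up to round $t+1$ is called \emph{new}. New pairs are counted with multiplicity, and there are at most $2t$ of them. Order them by time, ordering the two pairs of a swap by node index.

\paragraph{Step 1: a referee.}
For the analysis, we introduce a referee whose disclosures determine everything the algorithm observes. At the start, the referee discloses the public part of every node. Active nodes with an active initial partner are declared \emph{exposed}, and their whole types are disclosed. Each new pair is then handled as follows.
\begin{itemize}
\item For direction $j\ge1$, the referee discloses the key coordinates and sums in the signal.
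\item For direction $0$, suppose that some key coordinate of one of the nodes is undisclosed. The referee takes the first such coordinate and discloses it for both nodes. If the two values agree, both nodes become exposed and their whole types are disclosed. Otherwise the payoff is known to be $0$.
\item For direction $0$, suppose that both keys are already disclosed. If they are equal and one node $u$ is a root, the referee discloses $y(u)$. We call this a \emph{bet} of $u$. It is \emph{lost} if $y(u)$ differs from the partner's bit $y$, which is public.
\end{itemize}
Nothing else is disclosed.

Given the public parts, each disclosed item is a key coordinate or a linear form in the hidden bits. Which item is disclosed depends only on earlier disclosures and the algorithm's randomness. Conditionally on these, the hidden fields are therefore uniform over all assignments consistent with the disclosures. This has two consequences.

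First, the two values in the second case agree with conditional probability $1/Q$. If $C_0$ nodes are exposed initially and $C$ in total, then
\begin{equation}\label{eq:exposed}
\E[C_0]=\eta^2n,\qquad \E[C]\le\eta^2n+4t/Q .
\end{equation}
Second, call a bet of $u$ \emph{blind} if $y(u)$ is not in the span of the linear forms disclosed before it. A blind bet is lost with conditional probability $1/2$.

\paragraph{Step 2: counting swaps.}
For an active node $u$, let $\deg(u)$ count the new pairs in which $u$ has an active partner. Call $u$ \emph{paid} if it is not exposed and its pair in $M_{t+1}$ has positive payoff.

The current pair of a paid node $u$ is new. The key of $u$ was fully disclosed before that pair was formed, since otherwise $u$ would be exposed. The key has $2d$ coordinates. Each earlier pair disclosed at most two of them, and at most one unless its direction was positive. Hence $\deg(u)\ge d+1$. Call a paid node \emph{regular} if equality holds. A regular node has had exactly one partner in each direction $0,\dots,d$ and no other active partner. A regular root has exactly one bet, made when its current pair was formed.

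Let $A$ be the number of regular nodes and $B$ the number of other paid nodes. Let $H$ be the sum of $\deg(u)$ over all active nodes that are not regular, so that $H\ge(d+2)B$. Let $N_i$ count the new pairs with exactly $i$ active nodes. Then
\[
2N_2=(d+1)A+H .
\]
The number of blank--blank pairs minus the number of active--active pairs is the same in every matching. The latter number rises from $C_0/2$ to at least $(A+B)/2$, so
\[
2N_0\ge A+B-C_0 .
\]
To bound $N_1$, consider a swap that removes a mixed initial pair for the first time. If it removes two such pairs, take the one with smaller indices. Exchanging the types of the two nodes in this pair preserves the prior and all earlier observations, and hence the chosen swap. Under the two assignments, the numbers of mixed pairs created by the swap add up to $2$. Such a swap therefore creates one mixed pair in expectation. Every paid node started in a mixed pair, so there are at least $(A+B)/2$ such swaps, and
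\[
\E[2N_1]\ge\E[A+B].
\]
We combine these three relations with $N_0+N_1+N_2\le2t$ and $H-(d+1)B\ge H/(d+2)$ to obtain
\begin{equation}\label{eq:count}
\E[A+B]\le\frac{4t+\eta^2n}{d+3}-\frac{\E[H]}{(d+3)^2}.
\end{equation}

\paragraph{Step 3: extracting an action.}
We will show that in every run
\begin{equation}\label{eq:blind}
\#\{\text{blind bets}\}\ge2\beta A-2(d+2)^LH .
\end{equation}
Assume $A>0$. Call a new pair a \emph{defect} if it joins a regular node to an active node that is not regular. There are at most $H$ defects. Let $A_\ell$ count the regular nodes with label $\ell$, and let $A^*=\max_\ell A_\ell\ge A/2^{d+1}$. If $\ell$ and $\ell'$ differ only in bit $j$, then $|A_\ell-A_{\ell'}|$ is at most the number of defects of direction $j$. A shortest path between two labels uses each direction at most once, so there are at least $A^*-H$ regular roots.

Add dummy elements until every label has $A^*$ elements. For each $j\ge1$, extend the pairs of direction $j$ between regular nodes to an involution $\tau_j$ that changes exactly bit $j$. This is possible because all label classes have the same size. The routes now define an action on $A^*$ roots. By hypothesis, at least $\lambda A^*$ of them are unsatisfied.

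The new pairs between regular nodes form a graph of maximum degree at most $d+1$. Discard the dummy roots, and the roots that lie within distance $L$ in this graph of a node belonging to a defect. This discards at most $H+(d+2)^LH$ roots. At least
\begin{equation}\label{eq:remaining}
\lambda A/2^{d+1}-2(d+2)^LH
\end{equation}
unsatisfied roots remain. From each of them, the route of every $g\in W$ visits only regular nodes and follows pairs that were actually formed.

\paragraph{Step 4: finding blind bets.}
Let $u$ be one of the remaining unsatisfied roots, and let $P$ be its claim. We find a set of hidden bits whose flipping changes the bet of $u$, possibly the bet of one other root, and no other disclosed form.

If $P\notin\cP$, then $u$ has no check sum, and we flip only $y(u)$.

If $P\in\cP$, then $P\ne\Fix(u)$. Choose $g$ that lies in exactly one of these two sets. Let $u=u_0,u_1,\dots,u_{L_g}=u'$ be the nodes on the route of $g$, and put $b=a(u)$. Flip $x_g(u)$ and the bits $z_{g,i,b}(u_i)$ for $1\le i\le L_g$. The $z$ variables that change are then exactly $z_{g,i,b}(u_i)$ for $0\le i\le L_g$.

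The regular nodes $u_{i-1}$ and $u_i$ are each other's only partner in direction $j_{g,i}$. So every disclosed transport sum \eqref{eq:transport} has either two changed terms or none, and its value is unchanged. The only check sums that can change are those of $u$ and $u'$. The check sum of $u$ changes by
\[
\ind\{u'=u\}+\ind\{g\in P\}=1 .
\]
Flip $y(u)$ to restore it. The regular root $u'$ has at most one check sum. If $u'\ne u$ and this sum has changed, flip $y(u')$ as well. No bit of an exposed node has been flipped.

In both cases, the only disclosed forms that change are the bets of the one or two roots whose bit $y$ was flipped. The earliest of these bets changes while every form disclosed before it does not. It is therefore blind.

This blind bet belongs to $u$ or to $u\cdot g$ for some $g\in W$. Each $g$ acts bijectively, so a given bet arises from at most $|W|+1$ roots $u$. Dividing \eqref{eq:remaining} by $|W|+1$ proves \eqref{eq:blind}.

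\paragraph{Step 5: the regret.}
Let $Z$ be the number of regular roots whose bet is lost. In expectation, half of all blind bets are lost. At most $H$ bets belong to roots that are not regular. By \eqref{eq:blind}, $\beta B\le H$ and $(d+2)^L+2\le(d+3)^L$,
\[
\E[Z]\ge\beta\,\E[A+B]-(d+3)^L\,\E[H].
\]
The payoff of $M_{t+1}$ is at most $(A+B+C)/2-\varepsilon Z$. Its expectation is thus at most
\[
\bigl(\tfrac12-\varepsilon\beta\bigr)\E[A+B]+\varepsilon(d+3)^L\E[H]+\tfrac12\E[C].
\]
Substitute \eqref{eq:count} and \eqref{eq:exposed}. The coefficient of $\E[H]$ is then nonpositive, because $\frac12-\varepsilon\beta\ge\frac14$ and $\varepsilon(d+3)^L=\frac14(d+3)^{-2}$. By \eqref{eq:parameters}, the expected payoff is at most
\[
(1-2\varepsilon\beta)\frac{2t}{d+3}+\frac{2t}{Q}+\eta^2n=(1-3\delta)\frac{2t}{d+3}+\eta^2n .
\]
The expected value of $M_{t+1}$ exceeds its expected payoff by at most $\eta^2n$.

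On the other hand, all but $o(n)$ active nodes can be matched with a node whose type differs only in label bit $0$. Such pairs have value at least $1-\eta$, so $\E[\mu(M^*)]\ge(1-\eta)\eta n/2-o(n)$. Uniformly over $t$ and over algorithms,
\[
\E[D(M_{t+1})]\ge(1-5\eta)\frac{\eta n}{2}-(1-3\delta)\frac{2t}{d+3}-o(n).
\]
Also $D\ge0$, and $\sum_{t\ge0}\max\{r-st,0\}\ge r^2/(2s)$ for $r,s>0$. Hence
\[
c(I)\ge\frac{(1-5\eta)^2}{1-3\delta}\,c_0\ge(1-10\eta)(1+3\delta)c_0\ge(1+2\delta)c_0,
\]
where the last step uses $3\delta\le1$ and $20\eta\le\delta$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{sec:proof-main}

Given a Turing machine, apply Theorem~\ref{thm:tests} and then the construction of Section~\ref{sec:instance}. Both steps are effective. Propositions~\ref{pro:upper} and~\ref{pro:lower} give the two bounds. To make the prior uniform, split the blank type into $(K-1)(1/\eta-1)$ identical copies. This number is an integer, and the splitting changes neither observations nor regret. This proves Theorem~\ref{thm:main}.

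For the first statement of the corollary, an approximation with $\alpha=\delta c_0/3$ would decide halting. The machine halts exactly when $c(I)<(1+2\delta)c_0$. Conversely, $c(I)<r$ holds exactly when the list in Theorem~\ref{thm:limit} eventually contains a number below $r$.

For the second statement, suppose that the supremum always equals $c(I)$. Running this list alongside the list of Theorem~\ref{thm:limit}, until an upper and a lower bound are within $\alpha$, would contradict the first statement.

For the third, $m\ge n_0(I,\alpha)$ implies $\reg(m,T)/m^2\le c(I)+\alpha$. Theorem~\ref{thm:lp} gives $c(I)\le20K$. From \eqref{eq:block} we could then compute an $m$ with $c(I)\le\bar c_m\le c(I)+2\alpha$, again contradicting the first statement. \qed

\section{Conclusions}\label{sec:conclusions}

For finite sets of types, the optimal regret of incremental matching has a well-defined leading constant, and a linear program determines it within a factor proportional to the number of types. Exact constants may be found for particular value functions, but no procedure finds them for all.

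The hard instances have very many types and values, and their gap $\delta$ depends on the machine. Three questions therefore remain open. The first is whether the constant is computable for value functions with values in $\{0,1\}$. The second is whether it is computable for each fixed number of types. The third is whether it can be approximated within a factor that does not depend on the number of types.

\end{document}
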